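# Irreducible Infeasible Subsystems of Integer Flows in Bidirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The irreducible infeasible subsystems (IISs) of a flow problem on a digraph are known to come from the violated Gale-Hoffman inequalities of connected node sets. We extend this theorem to all systems $Ax=b$, $\ell\le x\le u$ with integer data and integer variables in which every column of $A$ has 1-norm at most two. Equations and bounds may be removed from the system, while integrality is always kept. This class contains perfect matching and $f$-factor problems. We prove that its IISs are in bijection with Tutte barriers of two kinds. The first kind consists of connected cuts, subject to a parity condition. The second has connected, unbalanced odd sets, is violated by exactly one, and satisfies Hall's condition with surplus two. An IIS can be found with one $f$-factor computation and $O(n(n+m))$ further operations, for $n$ equations and $m$ variables. For column norm three, IISs have no efficiently checkable description unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$.

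## 1 Introduction

An infeasible model is easier to repair once the conflict has been confined to a few constraints. The usual tool is an *irreducible infeasible subsystem* (IIS): a set of constraints that has no solution, but has one as soon as any member is deleted. For linear programs, duality describes all IISs. For integer programs no such general description is available, and IISs are normally found by solving many subproblems.

We determine the IISs of the system

$$Ax=b,\qquad \ell\le x\le u,\qquad x\in\mathbb Z^E, \tag{F}$$

where $A\in\mathbb Z^{V\times E}$ satisfies $\sum_{v\in V}|A_{ve}|\le 2$ for all $e\in E$. The vectors $b,\ell,u$ are integral with $\ell\le u$, and the values $\ell_e=-\infty$ and $u_e=\infty$ are allowed. The *constraints* are the individual equations and the individual finite bounds. Integrality is part of every subsystem. We put $n:=|V|$ and $m:=|E|$, and write $x(J):=\sum_{j\in J}x_j$.

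These are the bidirected flow, or general matching, problems of Edmonds and Johnson [3]. For directed graphs, the answer is known.

**Theorem 1** (Joormann and Pfetsch [9]; journal version with Orlin [8]). *Let $A$ be the node-arc incidence matrix of a digraph $G$. A subsystem is an IIS if and only if, for some $S\subseteq V$ with $G[S]$ weakly connected, it consists of the equations of $S$ and the bounds occurring in a violated Gale-Hoffman inequality of $S$, that is, in one of*

$$b(S)>u(\delta^+(S))-\ell(\delta^-(S)),\qquad -b(S)>u(\delta^-(S))-\ell(\delta^+(S)).$$

The proof in [9] analyzes the alternative polyhedron of Gleeson and Ryan [5]. It carries over to integer flows only because $A$ is totally unimodular. A general system (F) can be infeasible although its linear relaxation is feasible. The obstructions are then Tutte barriers, in which many parity conditions compete for a limited amount of slack.

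Our main result, Theorem 13, identifies the barriers that give IISs and shows that each IIS comes from exactly one of them. Connectivity no longer suffices (Example 14). What is needed in addition is that a bipartite graph attached to the barrier satisfies Hall's condition with surplus two.

The closest earlier work is [8, 9]. Its sequel [10] treats IIS covers, again for directed flows. For general mixed-integer programs, Guieu and Chinneck [6] isolate IISs by filtering, and Fischetti [4] computes lower bounds on their size. Both papers also allow integrality requirements to be removed.

Feasibility of (F) is classical, see Tutte [16, 18] and Schrijver [13, Chapter 36]. Extremal barriers have been studied as well. Tutte [17] imposes a maximality condition on them, and Sumner [15] shows that each node of a minimal Tutte set is adjacent to at least three odd components. Our surplus condition is a relative of this fact, and we borrow Tutte's idea of transferring nodes between the parts of a barrier. Those results keep all edge bounds in force. In an IIS every single bound must be indispensable, and this changes which barriers are minimal. We know of no earlier characterization of the IISs of (F), even for perfect matchings.

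Section 2 proves the characterization. Section 3 turns an arbitrary barrier into an IIS, and Section 4 compares integer and real IISs. Section 5 explains why the bound on the column norm cannot be raised, and Section 6 lists open questions.

## 2 IISs in Bidirected Networks

We view $A$ as a graph $G=(V,E)$ in which the edge $e$ has $|A_{ve}|$ ends at $v$, each carrying the sign of $A_{ve}$. Loops and edges with fewer than two ends may occur. For $U\subseteq V$ let

$$m_U(e):=\sum_{v\in U}|A_{ve}|,\qquad \delta(U):=\{e\mid m_U(e)=1\},\qquad E[U]:=\{e\mid m_U(e)=2\}.$$

The set $U$ is *connected* if $G[U]:=(U,E[U])$ is connected. A vector $s\in\{\pm1\}^U$ *cancels* on $e\in E[U]$ if $\sum_{v\in U}s_vA_{ve}=0$. We call $U$ *balanced* if some $s$ cancels on all of $E[U]$. In a digraph every set is balanced. In an undirected graph, balanced means bipartite. All congruences below are modulo 2.

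Besides Hall's theorem and the Farkas lemma, the characterization uses one known result.

**Theorem 2** (Tutte [16, 18]). *A multigraph $G$, with loops counted twice in degrees, has no spanning subgraph with degree vector $f\in\mathbb Z^V$ if and only if there are disjoint $X,Y\subseteq V$ with*

$$f(X)-f(Y)+\sum_{v\in Y}\deg_{G-X}(v)<q(X,Y).$$

*Here $q(X,Y)$ counts the components $K$ of $G-(X\cup Y)$ for which $f(K)$ plus the number of edges between $K$ and $Y$ is odd.*

The theorem is usually stated for $f\ge0$. If $f_v<0$, take $X=\{v\}$ and $Y=\emptyset$.

**Definition 3** (Barriers). Let $y\in\{0,\pm1\}^V$ and $r:=A^\top y$. Let $\mathcal K$ be a family of disjoint nonempty subsets of $V\setminus\operatorname{supp}(y)$, called *odd sets*. An edge is *active* if $r_e\ne0$. It is *frozen* if $r_e=0$ and $e\in\delta(K)$ for some $K\in\mathcal K$. The pair $(y,\mathcal K)$ is *admissible* if:

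1. for each active edge, the bound $\beta_e$, defined as $u_e$ if $r_e>0$ and as $\ell_e$ if $r_e<0$, is finite;
2. for each frozen edge, $\ell_e=u_e=:\beta_e$;
3. $b(K)+\beta(\delta(K))$ is odd for each $K\in\mathcal K$.

The *slack* of the pair is

$$\Delta=\Delta(y):=\sum_{e\text{ active}}r_e\beta_e-y^\top b .$$

An admissible pair with $\Delta<|\mathcal K|$ is a *barrier*. The subsystem $\mathcal I(y,\mathcal K)$ consists of the equations of $S:=\operatorname{supp}(y)\cup\bigcup\mathcal K$, the bound $\beta_e$ of each active edge, and both bounds of each frozen edge.

The next statement is the known bidirected form of Theorem 2, cf. [13, Chapter 36]. We derive it because we have to keep track of the constraints that a barrier uses.

**Proposition 4.** *A subsystem $\mathcal I$ of (F) is infeasible if and only if $\mathcal I(y,\mathcal K)\subseteq\mathcal I$ for some barrier $(y,\mathcal K)$.*

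*Proof.* Let $x$ be an integer solution of $\mathcal I(y,\mathcal K)$ for an admissible pair. Then

$$\Delta=\sum_{e\text{ active}}|r_e|\,|x_e-\beta_e| .$$

Each $K\in\mathcal K$ satisfies $x(\delta(K))\equiv b(K)$, so $x_e\ne\beta_e$ for some $e\in\delta(K)$. This edge is active. It has an end in $\operatorname{supp}(y)$ and therefore meets no other odd set. Hence $\Delta\ge|\mathcal K|$, and the pair is not a barrier.

For the converse, regard $\mathcal I$ as a system of the form (F) whose missing bounds are infinite. Delete zero columns and substitute the value of every variable with $\ell_e=u_e$. A barrier of the resulting system is a barrier of $\mathcal I$, since substitution changes neither the slack nor the parities. So assume $\ell<u$.

*Step 1.* Suppose that all bounds are finite and every edge has two ends. For $y\in\{0,\pm1\}^V$, let $\mathcal K(y)$ consist of the components $K$ of $G[y^{-1}(0)]$ with $b(K)+\beta(\delta(K))$ odd. Put $\Phi(y):=|\mathcal K(y)|-\Delta(y)$. The edges leaving the components of $G[y^{-1}(0)]$ are exactly those with $r_e$ odd, so

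$$\Phi(y)\equiv b(V). \tag{1}$$

We show that infeasibility implies $\Phi(y)>0$ for some $y$, by induction on the number of edges whose ends have opposite signs. Shifting a variable by an integer or negating it leaves $\Phi$ unchanged. If there is no such edge, we may thus assume $A\ge0$ and $\ell=0$. Apply Theorem 2 with $f=b$ to the multigraph with $u_e$ copies of each edge $e$, and set $y=-1$ on $X$, $y=1$ on $Y$ and $y=0$ elsewhere.

Otherwise let $A_{ve}=1$, $A_{we}=-1$ and $\ell_e=0$. Add a node $t$ with $b_t=0$. Replace $e$ by an edge with positive ends at $v,t$ and an edge with negative ends at $t,w$, both with the bounds of $e$. The new system is infeasible, so by induction it has a vector $y'$ with $\Phi'(y')>0$. Let $y$ be the restriction of $y'$ to $V$, and let $\eta:=-y'_t$. With $a^+:=\max\{a,0\}$,

$$\Delta'(y')-\Delta(y)=u_e\big[(y_v-\eta)^++(\eta-y_w)^+-(y_v-y_w)^+\big]\ge0 .$$

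Members of $\mathcal K'(y')$ that avoid $v,w,t$ belong to $\mathcal K(y)$. At most one member meets $\{v,w,t\}$, unless $y_v=y_w=0\ne\eta$. In that case at most two do, and the displayed difference is $u_e\ge1$. So always $\Phi'(y')\le\Phi(y)+1$, and (1) gives $\Phi'(y')\le\Phi(y)$.

*Step 2.* In general, add a node $o$ with $b_o:=b(V)$ and a loop without bounds. Give each edge with one end a second end at $o$. Replace infinite bounds by $\pm L$, where

$$L:=|V|+1+2\|b\|_1+2\Lambda$$

and $\Lambda$ is the sum of the absolute values of the finite bounds. The system stays infeasible and its right-hand sides have an even sum. By Step 1 and (1), some $y$ has $\Phi(y)\ge2$.

If $y$ used an artificial bound, then $\Delta(y)\ge|V|+1\ge|\mathcal K(y)|$, which is impossible. In particular the loop is not active, so $y_o=0$. Discard the member of $\mathcal K(y)$ containing $o$, if there is one. What remains is a barrier of the original system. ∎

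Let $(y,\mathcal K)$ be admissible. An edge of $E[\operatorname{supp}(y)]$ is *tight* if $r_e=0$. The *blocks* are the node sets of the components that the tight edges form on $\operatorname{supp}(y)$, and $\mathcal B$ is the set of blocks. Blocks and odd sets are called *pieces*. They partition $S$.

Let $y^B$ agree with $y$ on the block $B$ and vanish elsewhere. The ends of an active edge that lie in $\operatorname{supp}(y)$ contribute to $r_e$ with equal signs, while the two ends of a tight edge lie in one block and cancel. Hence

$$(A^\top y^B)_e=\operatorname{sgn}(r_e)\,m_B(e)\qquad\text{for all }e. \tag{2}$$

Put $\Delta_B:=\Delta(y^B)$. For $\mathcal Y\subseteq\mathcal B$, put $y^{\mathcal Y}:=\sum_{B\in\mathcal Y}y^B$ and $\Delta_{\mathcal Y}:=\sum_{B\in\mathcal Y}\Delta_B$. By (2),

$$\Delta(y^{\mathcal Y})=\Delta_{\mathcal Y},\qquad \Delta_B\equiv b(B)+\beta(\delta(B)). \tag{3}$$

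We represent the outside by a symbol $\rho$. An end outside $S$, and also the missing end of an edge with only one end, is said to lie in $\rho$. Each edge with $|r_e|=1$ then joins a block to a member of $\mathcal T:=\mathcal K\cup\{\rho\}$. These edges form a bipartite multigraph $H$ with classes $\mathcal B$ and $\mathcal T$. We write $N(\mathcal Y)$ for the set of neighbors of $\mathcal Y\subseteq\mathcal B$ in $H$.

**Definition 5** (Irreducible barriers). A barrier is *irreducible* if it has one of the following types.

* **Cut type:** $\mathcal K=\emptyset$ and $S$ is a single block. Moreover, $\delta(S)\ne\emptyset$, or $\Delta$ is even, or no edge is active.
* **Parity type:** $\mathcal K\ne\emptyset$, every odd set is connected and unbalanced, $\Delta=|\mathcal K|-1$, and

$$|N(\mathcal Y)|\ge\Delta_{\mathcal Y}+2\qquad\text{for all }\emptyset\ne\mathcal Y\subseteq\mathcal B. \tag{4}$$

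In the terminology of [12], (4) asks for *surplus* two. Edges without bounds are handled by the following standard fact.

**Lemma 6.** *Let $F\subseteq E[C]$ be such that $(C,F)$ is connected, and let $d\in\mathbb Z^C$. Consider the equations $\sum_{e\in F}A_{ve}x_e=d_v$, $v\in C$, over the integers.*

1. *Any $|C|-1$ of them have a common solution.*
2. *All of them do if some $s\in\{\pm1\}^C$ cancels on $F$ and satisfies $s^\top d=0$.*
3. *All of them do if no $s\in\{\pm1\}^C$ cancels on $F$ and $d(C)$ is even.*

*Proof.* Root a spanning tree at the omitted node and solve the equations from the leaves inward. This proves 1. In case 2, the last equation follows from the others.

In case 3, choose $s$ that cancels on the tree. Some $e\in F$ has $\sum_vs_vA_{ve}=\pm2$. As $s^\top d$ is even, we can fix $x_e$ so that the residual right-hand side is orthogonal to $s$. Now apply 2 to the tree. ∎

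### 2.1 From Irreducible Barriers to IISs

The surplus in (4) allows the degree requirements in $H$ to be disturbed in any two places.

**Lemma 7.** *Consider an irreducible barrier of parity type. Let $P,Q\in\mathcal B\cup\mathcal T$, where $P=Q$ is allowed only for a block. Then $H$ has an edge set $M$ with the following degrees:*

* *a member of $\mathcal T$ has degree 0 if it is $P$ or $Q$, and degree 1 otherwise;*
* *a block $B$ has degree $\Delta_B$ plus the number of occurrences of $B$ in the list $P,Q$.*

*Proof.* First, $\Delta_B\ge0$ for every block. If $B$ is the only block, then $\Delta_B=|\mathcal K|-1$. Otherwise (4) gives $\Delta-\Delta_B+2\le|\mathcal T|=\Delta+2$.

Let $k$ of the two entries $P,Q$ be blocks, and delete the other $2-k$ from $\mathcal T$. This leaves $\Delta+k$ members, which equals the total degree required at the blocks. Each nonempty $\mathcal Y\subseteq\mathcal B$ retains at least $\Delta_{\mathcal Y}+k$ neighbors and requires at most that many. Hall's theorem, applied to copies of the blocks, yields $M$. ∎

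**Proposition 8.** *The subsystem of an irreducible barrier is an IIS.*

*Proof.* The subsystem is infeasible by Proposition 4. We construct a solution after the removal of any one constraint. Introduce integers $z_e$ by

$$x_e=\beta_e-\operatorname{sgn}(r_e)z_e\quad(e\text{ active}),\qquad x_e=\beta_e+z_e\quad(e\text{ frozen}).$$

The bounds of the subsystem say that $z_e\ge0$ on active edges and $z_e=0$ on frozen edges. Every other edge that meets $S$ is tight or lies in $E[K]$ for an odd set $K$. Such an edge has no bound in the subsystem and meets only one piece.

Fix $z$ and apply Lemma 6 to each piece, using these remaining edges. By (2), all equations of a block $B$ can be satisfied if

$$\sum_{e\text{ active}}m_B(e)\,z_e=\Delta_B. \tag{5}$$

All equations of an odd set $K$ can be satisfied if

$$z(\delta(K))\text{ is odd}. \tag{6}$$

If an equation of a piece has been removed, no condition is needed for that piece.

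*Cut type.* If an equation is removed, take $z=0$. Suppose the bound of an active edge $e$ is removed. If $m_S(e)$ divides $\Delta$, put $z_e=\Delta/m_S(e)$. Otherwise $m_S(e)=2$ and $\Delta$ is odd, so by Definition 5 there is an edge $e'\in\delta(S)$. Put $z_{e'}=1$ and $z_e=(\Delta-1)/2$. In both cases, setting all other entries to zero gives (5).

*Parity type.* Suppose an equation of the piece $P$ is removed. Take $M$ from Lemma 7 for $P,\rho$, and let $z$ be its incidence vector. Then (5) or (6) holds at every piece other than $P$.

Suppose a bound of $e$ is removed, and let the ends of $e$ lie in $P$ and $Q$. If both are in $\mathcal T$, then $e$ is frozen and $P\ne Q$. Take $M$ from Lemma 7 for $P,Q$. We have $e\notin M$, because $M$ avoids $\{P,Q\}\cap\mathcal T$ and $H$ has no edges between blocks. Let $z$ be the incidence vector of $M$, changed only at $e$:

* if $e$ is active, put $z_e=-1$;
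* if $e$ is frozen, put $z_e=1$ or $z_e=-1$, whichever the remaining bound allows.

For a block $B$, the left side of (5) is $\Delta_B+m_B(e)-m_B(e)$. For an odd set $K$, we get $z(\delta(K))=\pm1$ if $K\in\{P,Q\}$, and $z(\delta(K))=1$ otherwise. Thus (5) and (6) hold everywhere. ∎

### 2.2 From IISs to Irreducible Barriers

We use three operations on an admissible pair $(y,\mathcal K)$. Each produces an admissible pair whose subsystem is contained in $\mathcal I(y,\mathcal K)$. We call such a pair a *reduction*.

**Lemma 9** (Restriction).

1. *Let $\mathcal Y\subseteq\mathcal B$ and $\mathcal K'\subseteq\mathcal K$ be such that all neighbors of $\mathcal K'$ in $H$ belong to $\mathcal Y$. Then $(y^{\mathcal Y},\mathcal K')$ is a reduction with slack $\Delta_{\mathcal Y}$. Its blocks are the members of $\mathcal Y$.*
2. *Replacing an odd set $K$ by a suitable component of $G[K]$ gives a reduction with the same slack.*

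*Proof.* By (2), an edge that is active for $y^{\mathcal Y}$ is active for $y$ with the same sign. For $K\in\mathcal K'$, the values $r_e$ on $\delta(K)$ do not change. Together with (3), this proves 1.

The set $\delta(K)$ is the disjoint union of the sets $\delta(K')$ over the components $K'$ of $G[K]$. So one component has $b(K')+\beta(\delta(K'))$ odd, which proves 2. ∎

**Lemma 10** (Absorption). *If $K\in\mathcal K$ is balanced, there is a reduction $(y',\mathcal K\setminus\{K\})$ with slack at most $\Delta-1$.*

*Proof.* Let $s\in\{\pm1\}^K$ cancel on $E[K]$, and extend it by zeros. Then $A^\top s$ is $\pm1$ on $\delta(K)$ and zero elsewhere. Pass from $y$ to $y+s$ or to $y-s$.

An active edge of $\delta(K)$ either keeps its sign or becomes tight. A frozen edge of $\delta(K)$ becomes active with the same $\beta_e$. So both choices give reductions. Their slacks are

$$\Delta\pm\Big(\sum_{e\in\delta(K)}(A^\top s)_e\,\beta_e-s^\top b\Big).$$

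The term in parentheses is odd, so one of the two slacks is at most $\Delta-1$. ∎

**Lemma 11** (Merging). *Let $\emptyset\ne\mathcal Y\subseteq\mathcal B$ satisfy $\rho\notin N(\mathcal Y)$ and $|N(\mathcal Y)|=\Delta_{\mathcal Y}+1$. Let $K^*$ be the union of all pieces in $\mathcal Y\cup N(\mathcal Y)$. Then*

$$\big(y^{\mathcal B\setminus\mathcal Y},\ (\mathcal K\setminus N(\mathcal Y))\cup\{K^*\}\big)$$

*is a reduction with the same value of $|\mathcal K|-\Delta$. Its subsystem contains no bound of an edge between $\mathcal Y$ and $N(\mathcal Y)$.*

*Proof.* By Lemma 9, only $K^*$ has to be checked. Let $e\in\delta(K^*)$.

Suppose the end of $e$ in $K^*$ lies in a block. Then $e$ is active. Its other end cannot lie in a member of $\mathcal T$, since that member would belong to $N(\mathcal Y)$. So it lies in a block outside $\mathcal Y$, and $e$ stays active with the same sign.

Suppose the end of $e$ in $K^*$ lies in an odd set. Then either $e$ was frozen and stays so, or its other end lies in a block outside $\mathcal Y$ and $r_e$ is unchanged. Thus no new bound is needed.

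The set $\delta(K^*)$ is the symmetric difference of the sets $\delta(P)$ over the merged pieces $P$. By (3),

$$b(K^*)+\beta(\delta(K^*))\equiv\Delta_{\mathcal Y}+|N(\mathcal Y)|\equiv1 .$$

The slack and the number of odd sets both drop by $\Delta_{\mathcal Y}$. Finally, edges between $\mathcal Y$ and $N(\mathcal Y)$ lie in $E[K^*]$ and are neither active nor frozen. ∎

**Proposition 12.** *Every IIS $\mathcal I$ is the subsystem of an irreducible barrier.*

*Proof.* By Proposition 4, $\mathcal I=\mathcal I(y,\mathcal K)$ for some barrier, and no barrier has a subsystem properly contained in $\mathcal I$. Choose $(y,\mathcal K)$ with $|\mathcal K|$ minimum.

Suppose $\mathcal K=\emptyset$. Since $\Delta<0$, some block has $\Delta_B<0$. Then $(y^B,\emptyset)$ is a barrier by Lemma 9, and so $S=B$. Assume that $\delta(S)=\emptyset$, that $\Delta$ is odd, and that some edge is active. Then $b(S)$ is odd by (3), so $(0,\{S\})$ is a barrier. Its subsystem contains no bounds, whereas $\mathcal I$ contains one. This contradiction shows that $(y,\emptyset)$ is of cut type.

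Now suppose $\mathcal K\ne\emptyset$. The odd sets are connected by Lemma 9. They are unbalanced by Lemma 10 and the choice of $\mathcal K$. We have $\Delta=|\mathcal K|-1$, because otherwise an odd set could be dropped. Every block has $\Delta_B\ge0$, because otherwise $(y^B,\emptyset)$ would be a barrier with fewer equations.

It remains to prove (4). Assume that $|N(\mathcal Y)|\le\Delta_{\mathcal Y}+1$ for some nonempty $\mathcal Y$.

If $|N(\mathcal Y)\cap\mathcal K|\le\Delta_{\mathcal Y}$, consider the reduction $(y^{\mathcal B\setminus\mathcal Y},\mathcal K\setminus N(\mathcal Y))$ from Lemma 9. Its slack satisfies

$$\Delta-\Delta_{\mathcal Y}<|\mathcal K|-\Delta_{\mathcal Y}\le|\mathcal K\setminus N(\mathcal Y)| .$$

It is therefore a barrier with fewer equations, a contradiction.

Otherwise $\rho\notin N(\mathcal Y)$ and $|N(\mathcal Y)|=\Delta_{\mathcal Y}+1\ge1$. Lemma 11 then gives a barrier with fewer bounds, again a contradiction. ∎

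We can now state the main result.

**Theorem 13.** *Let (F) have integer data with $\ell\le u$, and let every column of $A$ have 1-norm at most two. Then $(y,\mathcal K)\mapsto\mathcal I(y,\mathcal K)$ is a bijection from the irreducible barriers onto the IISs of (F) over $\mathbb Z^E$.*

*Proof.* In view of Propositions 8 and 12, it remains to recover an irreducible barrier from its subsystem $\mathcal I$. The equations of $\mathcal I$ determine $S$. Let $F$ be the set of edges in $E[S]$ that have no bound in $\mathcal I$. The components of $(S,F)$ are the pieces.

A piece is a block exactly if some sign vector cancels on its edges in $F$. This determines $\mathcal K$, and it determines $y$ on each block up to sign. If an active edge meets the block, its bound in $\mathcal I$ fixes the sign by (2). If none does, (4) rules out the parity type. The sign is then fixed by $\Delta=-y^\top b<0$. ∎

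**Example 14.** Take a bipartite graph with classes $\mathcal B$ and $\mathcal T$, where $|\mathcal T|=|\mathcal B|+2$. Attach a triangle at each node of $\mathcal T$, using two new nodes, and consider the perfect matching system $x(\delta(v))=1$, $x\ge0$. Let $y=-1$ on $\mathcal B$ and $y=0$ elsewhere. Let $\mathcal K$ contain all triangles but one, which plays the role of $\rho$.

This is a barrier with $\Delta=|\mathcal K|-1$. It is irreducible exactly if every nonempty $\mathcal Y\subseteq\mathcal B$ has at least $|\mathcal Y|+2$ neighbors. Hence every such bipartite graph of surplus two occurs in an IIS.

For instance, let $B_1$ be adjacent to $K_1,K_2$, and let $B_2$ be adjacent to $K_2,K_3,\rho$. The graph is connected and the barrier is violated by exactly one. Still, the subsystem is not an IIS: the bounds on the two edges at $B_1$ are superfluous. After adding an edge from $B_1$ to $\rho$, together with its bound, it is an IIS.

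**Remark 15.** Over the reals, an IIS never contains both bounds of a variable [9, Lemma 8]. Over the integers it can, as the system $2x_1+x_2=1$, $0\le x_2\le0$ shows. By Theorem 13, this happens in (F) precisely at frozen edges.

### 2.3 Inequality and Directed Forms

Theorem 13 also covers node constraints $a_v\le(Ax)_v\le c_v$, with $a_v\le c_v$ integral or infinite, where each finite side counts as a separate constraint. Write them as

$$(Ax)_v-w_v=0,\qquad a_v\le w_v\le c_v .$$

The new columns have norm one. An IIS of the new system contains the equation of $v$ if and only if it contains a bound on $w_v$, since either is useless without the other. Replacing node inequalities by the corresponding equations and bounds on $w$ therefore gives a bijection between the IISs of the two systems.

If $G$ is a digraph, all node sets are balanced, so only the cut type occurs. Tight arcs force $y$ to be constant on $S$, and then all arcs of $G[S]$ are tight. Every active arc thus lies in $\delta(S)$, and the last condition of the cut type holds automatically. The inequality $\Delta<0$ is one of the two in Theorem 1. This recovers Theorem 1 for integer data. Real data are treated in Section 4.

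## 3 Computing IISs in Bidirected Networks

In a digraph, a violated cut is turned into an IIS by passing to a component [9, Proposition 24]. For a barrier, (4) has to be established as well.

**Proposition 16.** *Given a barrier of (F), an irreducible barrier that is a reduction of it can be computed with $O(n(n+m))$ arithmetic operations.*

*Proof.* *Step 1.* Make all odd sets connected by Lemma 9, and absorb the balanced ones by Lemma 10. Compute the blocks.

Suppose some $\Delta_B<0$. If $(y^B,\emptyset)$ is of cut type, return it. If not, then $\delta(B)=\emptyset$, $b(B)$ is odd, and some edge of $E[B]$ is active. As the tight edges connect $B$, this set is unbalanced, and we return the irreducible barrier $(0,\{B\})$. From now on all $\Delta_B\ge0$.

*Step 2.* Find a maximum edge set $M$ in $H-\rho$ with degree at most 1 at each odd set and at most $\Delta_B$ at each block $B$. Since $|M|\le\Delta<|\mathcal K|\le n$, this takes at most $n$ augmentations, and some odd set $K_0$ is not covered. The block matched to a covered odd set is its *mate*.

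Form a digraph $D$ by directing every edge of $H$ towards its block and adding an arc to each covered odd set from its mate. Restrict the barrier to the pieces reachable from $K_0$, using Lemma 9, and recompute $H$ and $D$. By maximality of $M$, each remaining block is saturated. We obtain the following invariant.

> $(*)$ Each block $B$ has degree $\Delta_B$ in $M$. Each odd set other than $K_0$ has degree 1, while $K_0$ and $\rho$ have degree 0. Every piece is reachable from $K_0$ in $D$, and all odd sets are connected and unbalanced.

In particular, $\Delta=|\mathcal K|-1$.

*Step 3.* For an odd set $K$, let $\mathcal U_K$ consist of $K$ and the pieces that cannot be reached from $\{K_0,\rho\}\setminus\{K\}$ in $D-K$. Go through the odd sets once, skipping those that have disappeared. Whenever $\mathcal Y:=\mathcal U_K\cap\mathcal B$ is nonempty, apply Lemma 11 to $\mathcal Y$ and let $K^*$ take the place of $K$.

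We check that the lemma applies. Arcs can enter $\mathcal U_K$ only at $K$, so $N(\mathcal Y)\subseteq\mathcal U_K$ and $\rho\notin N(\mathcal Y)$. An odd set other than $K$ lies in $\mathcal U_K$ exactly if it has a mate in $\mathcal Y$. The mate of $K$, if any, is not in $\mathcal Y$, because it precedes $K$ on a path from $K_0$. So $\mathcal U_K$ contains $\Delta_{\mathcal Y}+1$ odd sets.

A path from $K_0$ to a member of $\mathcal U_K$ passes through $K$ and stays in $\mathcal U_K$ afterwards. Hence $K\in N(\mathcal Y)$, and $N(\mathcal Y)$ consists of all $\Delta_{\mathcal Y}+1$ odd sets in $\mathcal U_K$. The same paths show that $K^*=\bigcup\mathcal U_K$ is connected. It is unbalanced because it contains $K$.

Delete the edges of $M$ inside $K^*$. The new digraph contains the one obtained from $D$ by contracting $\mathcal U_K$, so $(*)$ is preserved. Every remaining block is reachable from $\{K_0,\rho\}$ while avoiding $K^*$. Contractions also preserve this property for the surviving odd sets that were processed earlier. At the end, therefore, no $\mathcal U_K$ contains a block.

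*Correctness.* Let $\emptyset\ne\mathcal Y\subseteq\mathcal B$. The set $N(\mathcal Y)$ contains the $\Delta_{\mathcal Y}$ odd sets with mate in $\mathcal Y$. Follow a path from $K_0$ up to its first block in $\mathcal Y$. The preceding node is an odd set $T\in N(\mathcal Y)$ that has no mate in $\mathcal Y$.

Since $\mathcal U_T$ contains no block, some path from $\{K_0,\rho\}$ to $\mathcal Y$ avoids $T$. In the same way, it yields a second neighbor $T'\ne T$ without a mate in $\mathcal Y$. This proves (4). The procedure consists of $O(n)$ graph searches and updates, each taking $O(n+m)$ operations. ∎

The proof of Proposition 4 constructs a single $f$-factor instance, and it obtains $y$ by restricting the vector of a Tutte pair $(X,Y)$ to $V$. Such a pair can be found in polynomial time, even for edge multiplicities given in binary, for example by the algorithm of Anstee [2].

**Corollary 17.** *If (F) is infeasible, an IIS can be found by computing one Tutte pair in a multigraph with $O(n+m)$ nodes and $O(m+1)$ classes of parallel edges, plus $O(n(n+m))$ further operations.*

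## 4 A Comparison of Integer and Real IISs

For real variables, odd sets are not needed, and arbitrary gain factors can be allowed. Let $A$ be any real matrix with at most two nonzeros per column, and let $b$ and $\ell\le u$ be real, with infinite bounds allowed as before. For $y\in\mathbb R^V$, define $r$, $\beta$, $\Delta(y)$ and $\mathcal I(y,\emptyset)$ as in Section 2. A column is tight if it has two nonzeros in rows of $\operatorname{supp}(y)$ and $r_e=0$. Tight columns again define blocks.

Call $y$ a *real barrier* if $\beta_e$ is finite for all active $e$ and $\Delta(y)<0$. By the Farkas lemma, a subsystem has no real solution exactly if it contains the subsystem of a real barrier.

The next proposition follows from the usual extreme ray argument, as in [5]. For undirected incidence matrices, the corresponding support-minimal vectors are described in [14]. We include the proof for the sake of the comparison.

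**Proposition 18.** *If $A$ has at most two nonzeros per column, the IISs over $\mathbb R^E$ are exactly the subsystems of real barriers with a single block.*

*Proof.* Let $y$ have one block, and let $y'$ be a real barrier with $\mathcal I(y',\emptyset)\subseteq\mathcal I(y,\emptyset)$. Columns that are tight for $y$ have no bounds in this subsystem, so $A^\top y'$ vanishes on them. Connectivity gives $y'=ty$ with $t\ne0$.

If $t<0$, an active column would need its opposite bound, and without active columns we would get $\Delta(y')>0$. So $t>0$, and the two subsystems coincide. Thus $\mathcal I(y,\emptyset)$ is an IIS.

Conversely, let $\mathcal I(y,\emptyset)$ be an IIS and suppose that $y$ has at least two blocks. The span of the vectors $y^B$ then contains some $d\ne0$ with

$$\sum_{e\text{ active}}(A^\top d)_e\,\beta_e-d^\top b=0 .$$

Moreover, $(A^\top d)_e=0$ whenever $r_e=0$. We may assume that $d_vy_v<0$ for some $v$. Move from $y$ in direction $d$ until the first nonzero entry of $(y,r)$ vanishes. This gives a real barrier with the same slack and a smaller subsystem, a contradiction. ∎

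For digraphs, this is Theorem 1 with real data. For (F), it gives the following relation.

**Corollary 19.** *Consider a system (F) as in Theorem 13.*

1. *Each real IIS equals $\mathcal I(y,\emptyset)$ for a barrier with one block. It is an integer IIS if and only if this barrier is of cut type.*
2. *An integer IIS of cut type is a real IIS. An integer IIS of parity type has a real solution.*

*Proof.* The two nonzeros of a tight column are $\pm1$, so $|y_v|$ is constant on a block and can be scaled to 1. If the barrier is of cut type, Proposition 8 applies. If it is not, the equations of $S$ alone have no integer solution, and they form a proper subsystem. This proves 1.

The first claim of 2 is contained in Proposition 18. An integer IIS without a real solution contains a real IIS, and hence equals it. By 1 and the uniqueness in Theorem 13, it is of cut type. ∎

## 5 IISs Beyond Bidirected Networks

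Theorem 13 gives each IIS a short certificate of being an IIS: its barrier, for which (4) can be checked by bipartite matching. A standard argument shows that such certificates are not to be expected for larger column norms.

**Proposition 20.** *Unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$, recognizing the IISs of $Ax=\mathbb 1$, $x\ge0$ over the integers is not in $\mathcal{NP}$, even for 0/1 matrices $A$ with three ones per column.*

*Proof.* Feasibility of these systems includes 3-dimensional matching, which is $\mathcal{NP}$-complete [11]. If recognition were in $\mathcal{NP}$, then an IIS together with its certificate would be a short proof of infeasibility. ∎

## 6 Outlook

Integrality was kept in every subsystem here. It would be useful to know which part of Theorem 13 survives when integrality requirements can be removed as well, as in [4, 6]. Another candidate for an extension is the general factor problem, where each node has a prescribed set of admissible degrees.

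Finding an IIS of minimum cardinality is hard to approximate for general linear systems [1], and it is strongly $\mathcal{NP}$-hard already for digraphs [8, 9]. We have not addressed its approximability for (F). The same holds for minimum IIS covers [10]. For conflict analysis with Chvátal-Gomory cuts, finally, it would be interesting to relate irreducible barriers to the $\{0,\frac12\}$-cuts of [7].
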